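# A Short Proof of the Semidefinite Reformulation of Robust Two-stage Mean-CVaR Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a two-stage linear program with a mean-CVaR recourse term. The distribution has unrestricted support, its mean lies in a box, and its second moment matrix is bounded above. The main theorem of Ling, Sun, Xiu and Yang states that this model is a semidefinite program when only the second-stage costs are random. Their program needs two corrections, as we show by counterexamples. We prove the corrected theorem for the full model using one subgradient of a finite convex function. The coordinates of this subgradient describe a worst-case distribution with at most two atoms. No minimax theorem, moment duality theorem or conic duality theorem is invoked. For random constraints, we prove NP-hardness by a direct reduction. We also recover the extreme-point formulation when the recourse is always feasible and its dual polyhedron has an extreme point.

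**Keywords:** Stochastic programming, distributional robustness, conditional value-at-risk, semidefinite programming, subgradient

**MR(2020) Classification** 90C15, 90C17, 90C22

## 1 Introduction

In a two-stage linear program with fixed recourse, a decision $x\in\mathcal X=\{x\ge0:Ux=u\}$ is taken before a random vector $\tilde\xi\in\mathbb R^d$ is observed. The second stage then costs

$$\mathcal Q(x,\xi)=\inf\{q(\xi)^Ty:\ A(\xi)x+Dy=b(\xi),\ y\ge0\}.$$

Ling, Sun, Xiu and Yang (2017) [5] study the risk-averse model

$$\min_{x\in\mathcal X}\Big\{c^Tx+\sup_{\mathbb P\in\mathcal P}\big\{\mathbb E_{\mathbb P}[\mathcal Q(x,\tilde\xi)]+\lambda\,\mathrm{CVaR}_{\alpha,\mathbb P}(\mathcal Q(x,\tilde\xi))\big\}\Big\},\tag{1.1}$$

where $\lambda\ge0$, $0<\alpha<1$, and

$$\mathcal P=\big\{\mathbb P\text{ on }\mathbb R^d:\ |\mathbb E_{\mathbb P}[\tilde\xi]-\mu|\le\delta,\ \ \mathbb E_{\mathbb P}[\tilde\xi\tilde\xi^T]\preceq S\big\},\qquad S=\gamma_0\Sigma+\mu\mu^T.\tag{1.2}$$

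Here $\gamma_0\ge1$, and $\delta\ge0$ is the vector denoted by $\gamma_\sigma$ in [5]. That paper assumes $\Sigma\succ0$. We need only $\Sigma\succeq0$, except for statements that an infimum is attained.

Theorem 2.1 of [5] expresses (1.1) as a semidefinite program (SDP) with two matrix inequalities of order $d+1$, provided that only $q$ is random. **As printed, that theorem is false.** Its program (2.16) uses one recourse vector where two are needed, and it loses the constraint $|w_1|\le w_2$ in a change of variables. Either defect alone can change the optimal value. We therefore prove the theorem with these two repairs, for the same model and with no added hypothesis. Numbers quoted from [5] refer to the manuscript version, which we have not compared with the typeset article.

The closest earlier result is that of Bertsimas, Doan, Natarajan and Teo (2010) [1]. They treat exact moments and a piecewise linear disutility, and they construct extremal distributions from the dual SDP. The use of one recourse vector for each linear piece comes from their work. A correct proof along the lines of [1, 5] has three substantial steps:

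1. A minimax theorem exchanges the distribution and the CVaR threshold.
2. Strong duality for moment problems (Isii, 1962 [2]; Shapiro, 2001 [10]) replaces the distribution by a quadratic majorant.
3. A second minimax argument makes the recourse vector of each piece independent of $\xi$.

Zhen, Kuhn and Wiesemann [13] avoid the semi-infinite duality of step 2. They reduce worst-case expectations to finite convex programs with one atom for each concave piece. Their theory is much more general than ours, and it works through conjugates, perspective functions and Slater conditions. In the risk-averse case such reformulations are usually combined with step 1; see the survey of Kuhn, Shafiee and Wiesemann [4]. The short duality proof of Zhang, Yang and Gao [12] for Wasserstein balls also uses a minimax theorem at that point. More recently, Unluturk, Padmanabhan and Natarajan (2026) [11] obtain exact conic maximization problems for a different moment set by decomposing moment matrices.

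The proof below replaces all three steps by one. We perturb the constraints of the SDP by affine functions and take a subgradient of the optimal value. The perturbed program is always feasible, so no regularity condition has to be checked. Testing the subgradient on squares and on affine functions shows that it is a distribution in $\mathcal P$. The threshold and the recourse vectors remain variables throughout, so no exchange is left to justify.

Perturbation of an optimal value is a standard device (Rockafellar, 1970 [8]), and the first half of Lemma 2.1 is a finite-dimensional form of the Mazur–Orlicz argument [7]. Quadratic majorants go back to Chebyshev's inequality. Our contribution is to obtain the whole theorem from a single use of these ideas. Apart from the usual formula for CVaR, the equality of values uses only the following fact [8, Theorem 23.4]:

> If $\varphi$ is a real-valued convex function on a finite-dimensional vector space, there is a linear functional $L$ with $\varphi(h)\ge\varphi(0)+L(h)$ for all $h$.

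Section 2 contains the proof of the main theorem. Section 3 deals with random constraints, and Section 4 gives the counterexamples.

**Notations.** Absolute values and inequalities of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. For symmetric matrices, $M\cdot N=\operatorname{trace}(MN)$ and $\preceq$ is the semidefinite order. An inequality between functions is meant to hold on all of $\mathbb R^d$.

## 2 Uncertainty in the objective

Put $\kappa=\lambda/(1-\alpha)$ and

$$R_v(t)=\lambda v+t+\kappa(t-v)_+=\max_{i=1,2}\,(a_it+\beta_iv),\tag{2.1}$$

where $(a_1,\beta_1)=(1,\lambda)$ and $(a_2,\beta_2)=(1+\kappa,\lambda-\kappa)$. As in [5], we use the formula $\mathrm{CVaR}_\alpha(X)=\inf_v\{v+\mathbb E[(X-v)_+]/(1-\alpha)\}$ of Rockafellar and Uryasev [9]. The recourse term of (1.1) is then

$$\sup_{\mathbb P\in\mathcal P}\ \inf_{v\in\mathbb R}\ \mathbb E_{\mathbb P}[R_v(\mathcal Q(x,\tilde\xi))].$$

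Problem (2.6) of [5] has the supremum and the infimum in the opposite order. We treat both orders together.

Let $\mathcal F$ be the convex cone of functions $f(\xi)=\xi^TZ\xi+w^T\xi+f_0$ with $Z\succeq0$, and define

$$C(f)=f_0+w^T\mu+|w|^T\delta+Z\cdot S.$$

The function $C$ is convex and positively homogeneous. By (1.2),

$$\mathbb E_{\mathbb P}[f(\tilde\xi)]\le C(f)\qquad(f\in\mathcal F,\ \mathbb P\in\mathcal P).\tag{2.2}$$

**Lemma 2.1** *Let $\mathcal L$ be a nonempty convex set of $k$-tuples $\ell=(\ell_1,\dots,\ell_k)$ of affine functions on $\mathbb R^d$, and let*

$$V=\inf\{C(f):\ f\in\mathcal F,\ \ell\in\mathcal L,\ f\ge\ell_i\text{ for all }i\}.$$

*There is a distribution $\mathbb P^*\in\mathcal P$, with masses $p_1,\dots,p_k\ge0$ at points $\xi_1,\dots,\xi_k$, such that*

$$V\le\sum_{i=1}^kp_i\ell_i(\xi_i)\qquad\text{for all }\ell\in\mathcal L.\tag{2.3}$$

**Proof.** If $V=-\infty$, take the point mass at $\mu$. Otherwise, for each $k$-tuple $h$ of affine functions, set

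$$\varphi(h)=\inf\{C(f):\ f\in\mathcal F,\ \ell\in\mathcal L,\ f\ge\ell_i+h_i\text{ for all }i\}.$$

The constraints are jointly convex in $(f,\ell,h)$, so $\varphi$ is convex. We have $\varphi<+\infty$, because $\|\xi\|^2+f_0$ dominates any finite family of affine functions when $f_0$ is large. We have $\varphi>-\infty$, because $\varphi(h)+\varphi(-h)\ge2\varphi(0)=2V$. Let $L$ be a subgradient of $\varphi$ at $0$.

Suppose that $\ell\in\mathcal L$, $f\in\mathcal F$ and $f\ge h_i$ for all $i$. Then

$$C(f)\ge\varphi(h-\ell)\ge V+L(h)-L(\ell).$$

The choice $f=0$, $h=0$ gives $V\le L(\ell)$. Replacing $(f,h)$ by $(tf,th)$ and letting $t\to\infty$ gives

$$L(h)\le C(f)\qquad\text{whenever }f\in\mathcal F\text{ and }f\ge h_i\text{ for all }i.\tag{2.4}$$

In coordinates, $L(h)=\sum_i\big(p_ih_i(0)+g_i^T\nabla h_i\big)$ for some $p_i\in\mathbb R$ and $g_i\in\mathbb R^d$. Apply (2.4) to the square $f(\xi)=(e^T\xi)^2$ and its minorants $h_i(\xi)=2\tau_ie^T\xi-\tau_i^2$. This yields

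$$\sum_i\big(2\tau_i\,e^Tg_i-p_i\tau_i^2\big)\le e^TSe\qquad(e\in\mathbb R^d,\ \tau\in\mathbb R^k).$$

The left side is bounded above in each $\tau_i$. Hence $p_i\ge0$, and $g_i=0$ if $p_i=0$. We may thus write $g_i=p_i\xi_i$, so that $L(h)=\sum_ip_ih_i(\xi_i)$ and (2.3) holds. Taking $\tau_i=e^T\xi_i$ gives $\sum_ip_i\xi_i\xi_i^T\preceq S$.

Finally, apply (2.4) with $f$ affine and $h_1=\dots=h_k=f$. The functions $\pm1$ give $\sum_ip_i=1$. The coordinates of $\pm(\xi-\mu)$ give $|\sum_ip_i\xi_i-\mu|\le\delta$. Thus $\mathbb P^*\in\mathcal P$. $\square$

Now let $q(\xi)=\xi$, with $A$ and $b$ deterministic. Then

$$\mathcal Q(x,\xi)=\inf_{y\in Y(x)}\xi^Ty,\qquad Y(x)=\{y\ge0:Ax+Dy=b\}.$$

The corrected SDP is

$$\begin{aligned}
\min\quad&c^Tx+\lambda v+z+w_1^T\mu+w_2^T\delta+Z\cdot S\\
\text{s.t.}\quad&M_1:=\begin{bmatrix}Z&\frac12(w_1-y_1)\\ \frac12(w_1-y_1)^T&z\end{bmatrix}\succeq0,\\
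&M_2:=\begin{bmatrix}Z&\frac12(w_1-(1+\kappa)y_2)\\ \frac12(w_1-(1+\kappa)y_2)^T&z+\kappa v\end{bmatrix}\succeq0,\\
&x\in\mathcal X,\quad y_1,y_2\in Y(x),\quad -w_2\le w_1\le w_2,\quad v,z\in\mathbb R.
\end{aligned}\tag{2.5}$$

Fix $x\in\mathcal X$, and let $T$ be either $\mathbb R$ or a single point of $\mathbb R$. Write $J$ for the objective of (2.5) without the term $c^Tx$. Let $V(x,T)$ be the infimum of $J$ over feasible points with this $x$ and with $v\in T$. We claim that

$$\sup_{\mathbb P\in\mathcal P}\inf_{v\in T}\mathbb E_{\mathbb P}[R_v(\mathcal Q)]=\inf_{v\in T}\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[R_v(\mathcal Q)]=V(x,T),\tag{2.6}$$

where $\mathcal Q$ stands for $\mathcal Q(x,\tilde\xi)$.

**Proof of (2.6).** If $Y(x)$ is empty, all three terms are $+\infty$. Otherwise $\mathcal Q(x,\cdot)$ is upper semicontinuous and lies below a linear function, so the expectations exist in $[-\infty,\infty)$. Put

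$$f(\xi)=\xi^TZ\xi+w_1^T\xi+z+\lambda v,\qquad \ell_i(\xi)=a_i\xi^Ty_i+\beta_iv.$$

The quadratic form of $M_i$ at $(\xi,1)$ equals $f(\xi)-\ell_i(\xi)$. By scaling and continuity, $M_i\succeq0$ is equivalent to $f\ge\ell_i$, and it implies $Z\succeq0$. The best choice of $w_2$ is $|w_1|$, and then $J=C(f)$. So $V(x,T)$ is the number $V$ of Lemma 2.1 for the convex set

$$\mathcal L=\{(\ell_1,\ell_2):\ y_1,y_2\in Y(x),\ v\in T\}.$$

At any feasible point, $R_v(\mathcal Q(x,\cdot))\le\max_i\ell_i\le f$. By (2.2), the middle term of (2.6) is at most $V$. The left term is trivially at most the middle one.

For the converse, take $\mathbb P^*$ from Lemma 2.1. Drop any term with $p_i=0$ from (2.3), and take the infimum over $y_1$ and $y_2$ separately. For every $v\in T$ we get

$$V\le\sum_{i:\,p_i>0}p_i\big(a_i\mathcal Q(x,\xi_i)+\beta_iv\big)\le\mathbb E_{\mathbb P^*}[R_v(\mathcal Q)].$$

Hence the left term of (2.6) is at least $V$, and $\mathbb P^*$ attains it. $\square$

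It remains to see when the infimum $V(x,T)$ is attained. Suppose that $\Sigma\succ0$ and that $\mathcal Q(x,\mu)$ is finite. Then $\Omega=\begin{bmatrix}S&\mu\\ \mu^T&1\end{bmatrix}\succ0$, and every feasible point satisfies

$$\begin{aligned}
J&=(\alpha M_1+(1-\alpha)M_2)\cdot\Omega+w_2^T\delta+\alpha\mu^Ty_1+(1-\alpha+\lambda)\mu^Ty_2\\
&\ge(\alpha M_1+(1-\alpha)M_2)\cdot\Omega+(1+\lambda)\mathcal Q(x,\mu).
\end{aligned}\tag{2.7}$$

So $(M_1,M_2,J)$ is bounded along a minimizing sequence. It has a limit point $(M_1^*,M_2^*,V)$ with $M_i^*\succeq0$. The linear constraints of (2.5), with $x$ fixed and $v\in T$, define a polyhedron. Its image under the linear map $(M_1,M_2,J)$ is again a polyhedron, and is therefore closed. Any preimage of the limit point in the first polyhedron is optimal.

This completes the proof of the main theorem.

**Theorem 2.2** *Suppose that only the objective vector $q=\tilde\xi$ is random. Then (2.6) holds for every $x\in\mathcal X$, both for $T=\mathbb R$ and for $T=\{v\}$. Its left-hand supremum is attained by a distribution with at most two atoms. In particular, model (1.1), problem (2.6) of [5] and the SDP (2.5) have the same optimal value.*

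*If $\Sigma\succ0$ and $\mathcal Q(x,\mu)$ is finite, then $V(x,T)$ is attained. Such an $x$ is optimal in (1.1) if and only if it extends to an optimal solution of (2.5). The same holds for pairs $(x,v)$ in problem (2.6) of [5].*

The second paragraph covers the setting of [5], where $\Sigma\succ0$ and the recourse value is written as an attained minimum.

## 3 Affine uncertainty in the constraints

Let $q$ now be deterministic, and let $A(\xi)$ and $b(\xi)$ be affine in $\xi$. The hardness arguments of [1, 5] concern the separation problem of a semi-infinite dual. We reduce PARTITION directly to the optimal value. The link between PARTITION and norm maximization is known; see Mangasarian and Shiau (1986) [6].

Fix rational $\alpha$ and $\lambda$. Given $\eta\in\mathbb Z^d$, PARTITION asks whether $\eta^Ts=0$ for some $s\in\{-1,1\}^d$. This problem is NP-complete [3]. After padding $\eta$ with zeros, we may assume that $d$ is a power of two. Set

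$$K=\{s\in[-1,1]^d:\eta^Ts=0\},\qquad \varrho=\max_{s\in K}\|s\|.$$

Then $\varrho^2\le d$, with equality exactly when a partition exists.

Let $H_1,\dots,H_d$ be the diagonal matrices formed from the rows of Sylvester's Hadamard matrix of order $d$. That matrix has entries $\pm1$ and orthogonal columns. By linear programming duality,

$$\mathcal Q(\xi):=\min_{t,\tau}\{t:\ \|H_j\xi-\tau_j\eta\|_1\le t,\ j=1,\dots,d\}=\max_j\max_{s\in K}\xi^TH_js.$$

The minimization is a linear program of polynomial size in which $\xi$ enters only the right-hand side. Also $0\le\mathcal Q(\xi)\le\varrho\|\xi\|$. Take no first-stage decision, and put

$$\mu=\delta=0,\qquad S=\nu I,\qquad \nu=\alpha a_1^2+(1-\alpha)a_2^2.$$

We shall use the identity $\alpha\beta_1+(1-\alpha)\beta_2=0$.

Suppose that $s$ is a partition. Choose independently a fair sign $\epsilon$, a uniform index $j$, and $i\in\{1,2\}$ with probabilities $\alpha$ and $1-\alpha$. The vector $\tilde\xi=\epsilon a_iH_js$ has mean zero. By orthogonality of the columns, its second moment matrix is $\nu I$. Since $\epsilon s\in K$, we have $\mathcal Q(\tilde\xi)\ge a_id$. Hence, for every $v$,

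$$\mathbb E[R_v(\mathcal Q)]\ge\mathbb E[a_i^2d+\beta_iv]=\nu d.$$

Suppose instead that no partition exists, and take $v=d(a_1+a_2)/2$. Since $a_2-a_1=\beta_1-\beta_2$, the two numbers $da_i^2/2+\beta_iv$ coincide. Averaging them with weights $\alpha$ and $1-\alpha$ shows that both equal $\nu d/2$. The inequality $a_it\le t^2/(2d)+da_i^2/2$ now gives, for every $\mathbb P\in\mathcal P$,

$$\mathbb E_{\mathbb P}[R_v(\mathcal Q)]\le\frac{\mathbb E_{\mathbb P}[\mathcal Q^2]}{2d}+\frac{\nu d}2\le\frac{\nu(\varrho^2+d)}2<\nu d.$$

The optimal value is therefore at least $\nu d$ if and only if a partition exists. This proves Theorem 3.2 of [5] in the following form.

**Theorem 3.1** *For any fixed rational $\alpha\in(0,1)$ and $\lambda\ge0$, it is NP-hard to decide whether the value of (1.1) is at least a given rational number. This holds even when only $b$ is random and $S$ is a positive multiple of the identity.*

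Next assume that $\{\pi:D^T\pi\le q\}$ has extreme points $\pi^1,\dots,\pi^N$, with $N\ge1$. Assume also that the second stage is feasible for all $x\in\mathcal X$ and $\xi\in\mathbb R^d$; Assumption 1 plays this role in [5]. Linear programming duality gives

$$\mathcal Q(x,\xi)=\max_j\,(b(\xi)-A(\xi)x)^T\pi^j=\max_j\,\big(\chi_j(x)^T\xi+\psi_j(x)\big),$$

where $\chi_j$ and $\psi_j$ are affine in $x$. Thus $R_v(\mathcal Q(x,\cdot))$ is the maximum of the $2N$ affine functions

$$\ell_{ij}(\xi)=a_i\big(\chi_j(x)^T\xi+\psi_j(x)\big)+\beta_iv.$$

With $f$ as in the proof of (2.6), the condition $f\ge\ell_{ij}$ reads

$$\begin{bmatrix}Z&\frac12(w_1-a_i\chi_j(x))\\ \frac12(w_1-a_i\chi_j(x))^T&z+(\lambda-\beta_i)v-a_i\psi_j(x)\end{bmatrix}\succeq0.\tag{3.1}$$

Fix $x$, and apply Lemma 2.1 to the tuples $(\ell_{ij})$ with $v\in T$. By (2.2), the middle term of (2.6) is at most $V$. By (2.3), $V\le\mathbb E_{\mathbb P^*}[R_v(\mathcal Q)]$ for every $v\in T$. We obtain Theorem 3.3 of [5], with the constraint $|w_1|\le w_2$ restored.

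**Theorem 3.2** *Suppose that the second stage is always feasible and that its dual polyhedron has $N\ge1$ extreme points. In (2.5), delete $y_1,y_2$ and replace the two matrix inequalities by the $2N$ inequalities (3.1). Then (2.6) holds for the resulting SDP, which therefore has the same optimal value as (1.1).*

## 4 Examples

Program (2.16) of [5] is obtained from (2.5) by imposing $y_1=y_2$ and replacing $|w_1|\le w_2$ by $w_2\ge0$. Each example below isolates one of these differences. In both, $\mathcal X$ is a single point, $c=0$, $A=0$, $\mu=0$, $\gamma_0=1$, $\alpha=1/2$ and $\lambda=3$. Thus $\kappa=6$.

### 4.1 One recourse vector can give too large a value

Let

$$Y=\{y\in\mathbb R_+^2:(1,1)y=1\},\qquad \delta=0,\qquad S=\Sigma=\begin{bmatrix}1&7\\7&50\end{bmatrix}\succ0.$$

For $\xi=(s,t)^T$ we have $\mathcal Q=\min\{s,t\}$, so

$$R_0(\mathcal Q)\le\max\{t,7s\}\le t+\tfrac14(7s-t+1)^2.$$

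Since $(7,-1)S(7,-1)^T=1$, the value of the model is at most $1/2$.

Now suppose that $y_1=y_2=y$, and put $e=(1,7)^T$. Then $ee^T\preceq S$ and $e^Ty\ge1$. Average the quadratic form of $M_1$ at $(-e,1)$ and that of $M_2$ at $(e,1)$. This gives $e^TZe+z+3v\ge3e^Ty$. Hence the objective $3v+z+Z\cdot S$ of the printed program is at least $3$.

### 4.2 Omitting the bound on $w_1$ can give too small a value

Let $d=1$, $Y=\{1\}$ and $S=\Sigma=\delta=1$, so that $\mathcal Q=\xi$. The uniform distribution on $\{1/5,7/5\}$ has mean $4/5$ and second moment $1$, so it lies in $\mathcal P$. The value of the model is therefore at least $4/5+3\cdot7/5=5$.

However, $Z=z=3/2$, $w_1=4$, $w_2=v=0$ is feasible for the printed program and has objective value $3$.

## 5 Concluding remarks

After two necessary corrections, the semidefinite reformulation of [5] follows from one subgradient inequality. The same inequality justifies the exchange of the threshold and the distribution, and it supplies a worst-case distribution with at most two atoms.

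The argument uses two features of (1.2). The support is all of $\mathbb R^d$, so the atoms may lie anywhere. The second moment is only bounded above, so the atoms need not be spread out to match it. We make no claim for restricted supports or exactly prescribed second moments.

## References

[1] Bertsimas, D., Doan, X. V., Natarajan, K. & Teo, C.-P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35, 580-602.

[2] Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14, 185-197.

[3] Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85-103. New York: Plenum.

[4] Kuhn, D., Shafiee, S. & Wiesemann, W. (2024). Distributionally robust optimization. arXiv:2411.02549.

[5] Ling, A., Sun, J., Xiu, N. & Yang, X. (2017). Robust two-stage stochastic linear optimization with risk aversion. *European Journal of Operational Research*, 256, 215-229.

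[6] Mangasarian, O. L. & Shiau, T.-H. (1986). A variable-complexity norm maximization problem. *SIAM Journal on Algebraic and Discrete Methods*, 7, 455-461.

[7] Mazur, S. & Orlicz, W. (1953). Sur les espaces métriques linéaires (II). *Studia Mathematica*, 13, 137-179.

[8] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton: Princeton University Press.

[9] Rockafellar, R. T. & Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 1443-1471.

[10] Shapiro, A. (2001). On duality theory of conic linear problems. In *Semi-Infinite Programming: Recent Advances*, 135-165. Dordrecht: Kluwer.

[11] Unluturk, B., Padmanabhan, D. & Natarajan, K. (2026). On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684.

[12] Zhang, L., Yang, J. & Gao, R. (2022). A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.

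[13] Zhen, J., Kuhn, D. & Wiesemann, W. (2021). A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760.
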